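# A Short Proof that the Elementary Closure Has Polynomial Size in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Bockmayr and Eisenbrand proved that, in fixed dimension, the elementary closure of a rational polyhedron is described by polynomially many inequalities. Their proof rests on a bound for the number of vertices of an integer hull. We give a direct proof from linear programming duality and Cramer's rule. For each basis, bound every multiplier by zero or a power of two, and within these bounds keep one cut whose right-hand side is rounded the most. A short exchange argument shows that the cuts kept in this way suffice. As a supplement, we lower the exponent of the encoding length from $n$ to $n-1$ in fixed dimension $n$, and show that $n-1$ is optimal already for simplicial cones.

## 1 Introduction

The feasible solutions of an integer program are the integral points of a polyhedron

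$$P=\{x\in\mathbb R^n\mid Ax\le b\},\qquad A\in\mathbb Z^{m\times n},\ b\in\mathbb Z^m .$$

If $c\in\mathbb Z^n$ and $c^Tx\le\delta$ holds on $P$, then these points also satisfy $c^Tx\le\lfloor\delta\rfloor$. Such an inequality is a *Gomory-Chvátal cut* of $P$, or simply a *cut* (Gomory 1958, Chvátal 1973). The points of $P$ that satisfy every cut form the *elementary closure* $P'$. Schrijver (1980) showed that finitely many cuts suffice to describe $P'$. The classical argument gives exponentially many, even for fixed $n$. The following result removes this exponential dependence.

**Theorem 1** (Bockmayr & Eisenbrand 1999, Theorem 6). *For fixed $n$, the elementary closure $P'$ can be described by $O(m^n\operatorname{size}(P)^n)$ inequalities.*

Their proof first obtains full column rank by a unimodular transformation and reduces to simplicial cones. It then encodes the cuts of a cone as the integral points of a polytope in $\mathbb R^{2n+1}$, and shows that each facet of the closure comes from a vertex of the integer hull of that polytope. Finally, it counts these vertices with the theorem of Cook, Hartmann, Kannan & McDiarmid (1992). We know of no other proof, and recent papers refer to this one (Wei, Xu & Yu 2026, Bhardwaj & Narayanan 2026). The latter paper shows that the analogous statement for split closures fails in dimension three.

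This paper makes two contributions. The main one is a simpler proof of Theorem 1, given in Sections 3 and 4. Of the steps above, it keeps only the standard reduction to cones. We write down a short list of cuts for a cone and check that, at each point of the cone, the list contains a most violated cut. No auxiliary polytope, integer hull, vertex or facet occurs. The resulting bound is explicit and does not depend on $b$. The second contribution, in Section 5, is not needed for Theorem 1. There we replace $\operatorname{size}(P)^n$ by $\operatorname{size}(A)^{n-1}$ and show that this exponent cannot be lowered. We make no claim that the factor $m^n$ is optimal.

The proof combines two earlier ideas. The first is to sort lattice points by powers of two and reflect one point in another. It is due to Shevchenko (1981) and Hayes & Larman (1983), has a forerunner in the irreducible points of Gomory (1969), and underlies the theorem of Cook et al. (see the survey of Zolotykh (2006)). The second is to prefer cuts whose right-hand side is rounded the most. Caprara, Fischetti & Letchford (2000) and Bockmayr & Eisenbrand (1999, Section 5) use this criterion to generate individual cuts. Our observation is that the same criterion lets the reflection pass through the floor function, so that it applies to the cuts themselves.

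## 2 Notation and definitions

Inequalities between vectors are componentwise. For an integer $z$, let $\operatorname{size}(z)$ be the number of binary digits of $|z|$. We put $\operatorname{size}(A)=mn+\sum_{i,j}\operatorname{size}(a_{ij})$ and $\operatorname{size}(P)=\operatorname{size}(A)+\operatorname{size}(b)$. By the Leibniz formula, every square submatrix $D$ of $A$ satisfies

$$|\det D|\le\prod_{i,j}(1+|a_{ij}|)\le 2^{\operatorname{size}(A)}. \tag{1}$$

A *simplicial cone* is a polyhedron in $\mathbb R^n$ given by $r\ge1$ inequalities with integral data and linearly independent left-hand sides. We allow $r<n$. Such a cone is never empty.

We use linear programming duality in the following textbook form (Schrijver 1986, Chapter 7).

**Proposition 2.** *If $P$ is nonempty and $c^Tx\le\delta$ holds on $P$, then there is a vector $\lambda\ge0$ with $\lambda^TA=c^T$ and $\lambda^Tb\le\delta$ whose positive components belong to linearly independent rows of $A$.*

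## 3 The closure of a simplicial cone

Let $C=\{x\in\mathbb R^n\mid Ax\le b\}$ be a simplicial cone, where $A\in\mathbb Z^{r\times n}$ has rank $r$ and $b\in\mathbb Z^r$. Let $d$ be the absolute value of a nonzero $r\times r$ subdeterminant of $A$. The set of *multipliers* is

$$\Lambda=\{\lambda\in\mathbb R^r\mid \lambda\ge0,\ \lambda^TA\in\mathbb Z^n\}.$$

By Cramer's rule, $\Lambda\subseteq\frac1d\mathbb Z^r$. Each $\lambda\in\Lambda$ gives the cut $\lambda^TAx\le\lfloor\lambda^Tb\rfloor$, and by Proposition 2 these cuts imply all others. The *rounding effect* of $\lambda$ is

$$f(\lambda)=\lambda^Tb-\lfloor\lambda^Tb\rfloor\in[0,1),$$

and the *violation* of its cut at a point $x\in C$ is

$$v_x(\lambda)=\lambda^TAx-\lfloor\lambda^Tb\rfloor=f(\lambda)-\lambda^T(b-Ax). \tag{2}$$

Reducing the components of $\lambda$ modulo $1$ keeps $\lambda$ in $\Lambda$ and preserves $f(\lambda)$. Since $b-Ax\ge0$, it does not decrease $v_x(\lambda)$. Hence $v_x$ attains its maximum over $\Lambda$ in the finite set $\Lambda\cap[0,1)^r$.

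One maximizer can be exchanged for another as follows.

**Lemma 3.** *Let $x\in C$ and let $\lambda$ maximize $v_x$ over $\Lambda$. If $\mu\in\Lambda$ satisfies $\mu\le2\lambda$ and $f(\mu)\ge f(\lambda)$, then $\mu$ also maximizes $v_x$.*

*Proof.* The vector $\nu=2\lambda-\mu$ lies in $\Lambda$. Since $\mu+\nu=2\lambda$, the linear terms in (2) cancel, and

$$v_x(\mu)+v_x(\nu)-2v_x(\lambda)\;=\;f(\mu)+f(\nu)-2f(\lambda)\;=\;2\lfloor\lambda^Tb\rfloor-\lfloor\mu^Tb\rfloor-\lfloor\nu^Tb\rfloor .$$

The middle expression is at least $-f(\lambda)>-1$, and the right one is an integer. So all three are nonnegative. As $v_x(\nu)\le v_x(\lambda)$, we obtain $v_x(\mu)\ge v_x(\lambda)$. $\square$

We now select the cuts. Let $T$ consist of $0$ and the powers of two in $[1/d,1]$, so that $|T|\le2+\log_2d$. For each $t\in T^r$, choose

$$\mu^{(t)}\in\Lambda\ \text{ with }\ \mu^{(t)}\le t\ \text{ and }\ f(\mu^{(t)})\ \text{ as large as possible}. \tag{3}$$

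The candidates form a finite set containing $0$. Ties are broken arbitrarily.

**Theorem 4.** *The closure $C'$ is described by $Ax\le b$ and the cuts of the at most $(2+\log_2d)^r$ multipliers $\mu^{(t)}$, $t\in T^r$.*

*Proof.* Let $x\in C$, and let $\lambda\in\Lambda\cap[0,1)^r$ maximize $v_x$. The nonzero components of $\lambda$ are at least $1/d$. Rounding each of them up to a power of two gives $t\in T^r$ with $\lambda\le t\le2\lambda$. Then $\mu^{(t)}\le2\lambda$, and $f(\mu^{(t)})\ge f(\lambda)$ because $\lambda$ is a candidate in (3). By Lemma 3, $\mu^{(t)}$ maximizes $v_x$. So if $x$ satisfies the cut of $\mu^{(t)}$, it satisfies every cut. $\square$

## 4 The closure of a rational polyhedron

We return to $P=\{x\in\mathbb R^n\mid Ax\le b\}$ with arbitrary $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$. If $A=0$, then $P'=P$, so let $A$ have rank $r\ge1$. Each set $B$ of $r$ linearly independent rows of $A$ defines a simplicial cone $C_B\supseteq P$, and

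$$P'=P\cap\bigcap_B C_B'. \tag{4}$$

This is trivial if $P$ is empty. Otherwise, Proposition 2 shows that every inequality valid for $P$ is valid for some $C_B$. The cuts of $P$ are therefore exactly the cuts of the cones $C_B$.

**Theorem 5.** *Let $A\in\mathbb Z^{m\times n}$ have rank $r\ge1$, let $b\in\mathbb Z^m$, and let $\Delta$ be the largest absolute value of an $r\times r$ subdeterminant of $A$. Then $P'$ is described by $Ax\le b$ and at most*

$$\binom mr\,(2+\log_2\Delta)^r$$

*cuts. For fixed $n$, this is a total of $O(m^n\operatorname{size}(A)^n)$ inequalities.*

*Proof.* Apply Theorem 4 to each of the at most $\binom mr$ cones in (4). The last assertion follows from $r\le n$ and (1). $\square$

This completes the proof of Theorem 1.

The selected multipliers lie in $[0,1]^r$. So the integers occurring in their cuts have absolute value at most $r$ times the largest absolute value of an entry of $(A\mid b)$. In fixed dimension, the whole description thus has polynomial encoding length.

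We also recover the result of Bockmayr and Eisenbrand that $P'$ can be computed in polynomial time for fixed $n$. In the notation of Section 3, one can take $\mu^{(t)}=w/d$, where $(w,y,z)\in\mathbb Z^r\times\mathbb Z^n\times\mathbb Z$ solves

$$\max\{\,w^Tb-dz\ \mid\ 0\le w\le dt,\ \ w^TA=dy^T,\ \ 0\le w^Tb-dz\le d-1\,\}.$$

These are the constraints of their auxiliary polytope, with the upper bounds changed to $dt$. There are polynomially many such integer programs. Each has at most $2n+1$ variables and is therefore solvable in polynomial time (Lenstra 1983).

## 5 Counting facets for simplicial cones

We now determine the correct exponent. We use the standard fact that an irredundant system describing a full-dimensional polyhedron has exactly one inequality for each facet (Schrijver 1986, Chapter 8).

Let $C$, $r$, $d$ and $T$ be as in Section 3. The closure $C'$ is full-dimensional. Indeed, every nonzero multiplier has a component of at least $1/d$, so by (2) the closure contains each $x$ for which all components of $b-Ax$ are at least $d$.

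### 5.1 Saving one logarithm

Proportional vectors of $T^r$ together account for at most one facet. A saving of this kind is familiar from Shevchenko's method of counting vertices (see Chirkov, Veselov, Gribanov, Malyshev & Zolotykh (2026)).

**Theorem 6.** *The closure $C'$ has at most $r(2+\log_2d)^{r-1}$ facets. Consequently, $r\binom mr(2+\log_2\Delta)^{r-1}$ cuts suffice in Theorem 5, and for fixed $n$ the total is $O(m^n\operatorname{size}(A)^{n-1})$.*

*Proof.* The inequalities $Ax\le b$ are the cuts of the unit vectors. By Theorem 4, each facet of $C'$ is therefore defined by the cut of a nonzero multiplier in $[0,1]^r$. Fix one such multiplier for each facet, and round it up to a vector of $T^r$ as before.

Let $\lambda$ and $\mu$ belong to distinct facets $F$ and $G$, and suppose that their rounded vectors $t$ and $t'$ are proportional. The ratio is a power of two. By symmetry, we may assume that either $t'=t$ and $f(\mu)\ge f(\lambda)$, or $t'\le t/2$. Pick $x\in F\setminus G$. Then $v_x\le0$ on $\Lambda$ and $v_x(\mu)<v_x(\lambda)=0$.

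In the first case $\mu\le t\le2\lambda$, contradicting Lemma 3. In the second case $\mu\le t/2\le\lambda$, so $\lambda-\mu\in\Lambda$. The inequality $\lfloor\alpha\rfloor+\lfloor\beta\rfloor\le\lfloor\alpha+\beta\rfloor$ gives

$$v_x(\lambda-\mu)\ge v_x(\lambda)-v_x(\mu)>0,$$

again a contradiction.

Thus the rounded vectors are pairwise nonproportional. Each is proportional to a vector of $T^r$ with a component equal to $1$, and there are at most $r|T|^{r-1}$ of those. The statement about $P'$ follows from (4) and (1). $\square$

### 5.2 A matching lower bound

For vertices of integer hulls, lower bounds with exponent $n-1$ are due to Veselov (1984) and Bárány, Howe & Lovász (1992). We adapt Veselov's idea of averaging over congruences, as described by Zolotykh (2006), to a cone with a random apex.

**Theorem 7.** *Fix $n\ge2$. For each integer $K\ge2$, there is a simplicial cone $C\subseteq\mathbb R^n$ of size $O(\log K)$ such that $C'$ has at least $(\ln K)^{n-1}/(8n^n)$ facets.*

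*Proof.* Put $N=nK$ and

$$Y=\{y\in\mathbb Z^{n-1}\mid y\ge0,\ y_1+\dots+y_{n-1}\le N\}.$$

By Bertrand's postulate, there is a prime $p$ with $2n^nK^{n-1}<p\le4n^nK^{n-1}$. In particular $p>N$. Choose $a\in\frac1p\{0,\dots,p-1\}^n$ uniformly at random, and let

$$C=\{x\in\mathbb R^n\mid (y,1)^T(x-a)\le0\ \text{ for } y=0,Ne_1,\dots,Ne_{n-1}\},$$

where the $e_i$ are the unit vectors of $\mathbb R^{n-1}$. After multiplication by $p$, this system is integral and has size $O(\log K)$.

We first describe $C'$. Suppose that $c\in\mathbb Z^n$ and that $c^Tx$ is bounded above on $C$. Then its maximum is $c^Ta$, and $c=(w,k)$ with $w\ge0$ and $\sum_iw_i\le kN$. Hence $c$ is a sum of $k$ vectors $(y,1)$ with $y\in Y$. Since a sum of floors is at most the floor of the sum, $C'$ is described by the cuts

$$(y,1)^Tx\le\lfloor(y,1)^Ta\rfloor,\qquad y\in Y.$$

Put $g(y)=1+\lfloor(y,1)^Ta\rfloor-(y,1)^Ta$, and substitute $x=a+(-u,h-1)$ with $u\in\mathbb R^{n-1}$ and $h\in\mathbb R$. The cuts become

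$$h\le g(y)+u^Ty,\qquad y\in Y. \tag{5}$$

If $y$ is the unique minimizer of the right-hand side for some $u$, then its inequality cannot be omitted and so defines a facet. Different $y$ give different facets.

For distinct $y,z\in Y$, the vectors $(y,1)$ and $(z,1)$ are linearly independent modulo $p$, because $p>N$. Thus $g(y)$ and $g(z)$ are independent and uniformly distributed on $\{1/p,2/p,\dots,1\}$.

Now fix $y\in\{1,\dots,K\}^{n-1}\subseteq Y$, and set

$$\varepsilon=\frac1{2n^n\,y_1\cdots y_{n-1}},\qquad u_i=\frac{\varepsilon}{y_i}.$$

As $\varepsilon p\ge1$, the event $g(y)\le\varepsilon$ has probability $\lfloor\varepsilon p\rfloor/p\ge\varepsilon/2$. Condition on this event, so that $g(y)+u^Ty\le n\varepsilon$.

If some $z\in Y\setminus\{y\}$ also satisfies $g(z)+u^Tz\le n\varepsilon$, then $0\le z_i<ny_i$ for all $i$, and $g(z)\le n\varepsilon$. At most $n^{n-1}y_1\cdots y_{n-1}$ vectors $z$ meet the first condition. Each meets the second with conditional probability at most $n\varepsilon$. So such a $z$ exists with conditional probability at most $n^ny_1\cdots y_{n-1}\,\varepsilon=1/2$.

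The inequality of $y$ in (5) therefore defines a facet with probability at least $\varepsilon/4$. Summing over $y$, the expected number of facets is at least

$$\frac1{8n^n}\Big(\sum_{j=1}^K\frac1j\Big)^{n-1}\ge\frac{(\ln K)^{n-1}}{8n^n}.$$

Some choice of $a$ gives at least this many. $\square$

By Theorems 6 and 7, for fixed $n\ge2$ the largest number of facets of $C'$, taken over all simplicial cones $C\subseteq\mathbb R^n$ of size at most $\varphi$, is $\Theta(\varphi^{n-1})$ as $\varphi\to\infty$.
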